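# Training Neural Networks near Interpolation: Convex Guarantees without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALI-G algorithm of Berrada, Zisserman and Kumar trains neural networks with a stochastic Polyak step-size and no decay schedule. Its guarantees, like those of its successors, assume convexity or a substitute that neural networks need not satisfy. We show that no such assumption is needed near an interpolating solution. We consider any finite family of locally Lipschitz subanalytic losses, which includes ReLU networks of every depth and width differentiated by backpropagation. We prove that the cumulative inequality behind the convex theory holds around every interpolating point, up to a factor that tends to one. Consequently, ALI-G converges locally for every order of the samples, and it attains the convex rates without a maximal learning-rate. The solution may be degenerate, non-isolated and non-smooth, and no error bound is assumed. We also treat approximate interpolation. The same inequality gives local convergence of constant-step SGD with the squared loss, and of successive projections onto any finite family of closed semi-algebraic sets.

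## 1 Introduction

A model interpolates when one parameter vector $w_\star$ makes the loss of every training sample vanish. Berrada et al. (2020) use this knowledge to set the learning-rate from the current loss and gradient. The convex analysis of their algorithm, ALI-G, rests on the inequality

$$\|w_T-w_\star\|^2+\sum_{t<T}\gamma_t\,\ell_{z_t}(w_t)\le\|w_0-w_\star\|^2, \tag{1}$$

where $\gamma_t$ is the learning-rate and $z_t$ the sample at step $t$. This inequality explains why no decay schedule is needed.

The algorithm was designed for neural networks, where (1) is unavailable. Its authors exhibit a non-convex loss on which the Polyak step oscillates. They recover convergence by assuming smoothness, a Restricted Secant Inequality (RSI) and a suitable maximal learning-rate. Later analyses use other conditions, such as quasar-convexity, aiming or sharpness. A ReLU network can violate these conditions arbitrarily close to a solution. This leaves a basic question open: does ALI-G converge on a neural network that already almost fits the data?

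We show that it does. A single step can move away from $w_\star$, but these defects cannot accumulate, however long the algorithm runs.

**Contributions.**

- We prove (1), up to a factor $1+o(1)$ as $w_0\to w_\star$, for all locally Lipschitz subanalytic losses and all orders of the samples.
- We deduce convergence of the iterates, together with the $O(1/\sqrt T)$, $O(1/T)$ and linear rates of the convex theory.
- We show that, on a compact feasible set, the maximal learning-rate is unnecessary once the training loss is below a threshold.
- We show that a perturbation of the data of size $\varepsilon$ costs $O(\varepsilon)$ in the attainable loss.

These results are local, and the radius of the neighborhood is not explicit. A global statement is false at this level of generality, as the oscillating example shows.

## 2 The Algorithm

### 2.1 Problem Setting

**Loss Function.** There are $n$ samples, with losses $\ell_z:\mathbb R^p\to[0,\infty)$ and average $f=\frac1n\sum_z\ell_z$. The vectors that may serve as a gradient of $\ell_z$ at $w$ form a set $\mathcal D_z(w)$.

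**Definition 1.** A pair $(\ell,\mathcal D)$ is *tame* if:

1. $\ell$ is locally Lipschitz, and $\mathcal D$ is locally bounded with non-empty values and a closed graph;
2. the graphs of $\ell$ and $\mathcal D$ are subanalytic;
3. along every absolutely continuous curve, for almost every $\tau$, we have $\frac{d}{d\tau}\ell(w(\tau))=\langle g,w'(\tau)\rangle$ for all $g\in\mathcal D(w(\tau))$.

Subanalytic sets are those that are locally projections of bounded sets described by finitely many analytic equations and inequalities. They include all semi-algebraic sets.

Every locally Lipschitz subanalytic function is tame with its Clarke subdifferential (Bolte et al., 2007; Davis et al., 2020). Backpropagation through a composition of such functions returns an element of a tame $\mathcal D$ (Bolte and Pauwels, 2021). This covers networks built from linear layers, ReLU, max-pooling, analytic activations, attention and stabilized normalization. Mini-batches are also covered, by regarding each possible batch as a sample.

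**Regularization.** The feasible set $\Omega$ is closed and subanalytic, for instance $\mathbb R^p$ or a ball. We write $\Pi_\Omega(w)$ for any nearest point of $\Omega$ to $w$.

**Interpolation.** A point $w_\star\in\Omega$ *interpolates* if $\ell_z(w_\star)=0$ for all $z$. This is possible with the squared, absolute and hinge losses. The cross-entropy never vanishes, so it must be thresholded, as in $\max\{\ell_z-c,0\}$ with $c>0$.

### 2.2 The ALI-G Algorithm

Given $\eta\in(0,\infty]$ and $\delta\ge0$, ALI-G picks a sample $z_t$ and obtains $l_t=\ell_{z_t}(w_t)$ and $g_t\in\mathcal D_{z_t}(w_t)$. With the convention $0/0=0$, it sets

$$\gamma_t=\min\left\{\frac{l_t}{\|g_t\|^2+\delta},\,\eta\right\},\qquad w_{t+1}=\Pi_\Omega(w_t-\gamma_tg_t).$$

We analyze a larger class of updates.

**Definition 2.** A sequence is *admissible* if $w_{t+1}=w_t-\gamma_tg_t$, where $z_t$ is arbitrary, $g_t\in\mathcal D_{z_t}(w_t)$, $\gamma_t\ge0$ and $\gamma_t\|g_t\|^2\le l_t$.

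A projection is itself an admissible step for the tame loss $\operatorname{dist}(\cdot,\Omega)$. For $w\notin\Omega$, take $\gamma=\operatorname{dist}(w,\Omega)$ and the Clarke subgradient $g=(w-\Pi_\Omega(w))/\gamma$. A run of ALI-G is therefore admissible once projections are counted as separate steps.

## 3 Justification and Analysis

### 3.1 The Convex Inequality without Convexity

**Theorem 1 (Tame Losses).** Assume that the losses are tame and vanish at $w_\star$. There exist $C>0$ and $r_0\in(0,1)$ such that every admissible sequence with $0<D=\|w_0-w_\star\|\le r_0$ satisfies, for all $T$,

$$\|w_T-w_\star\|^2+\sum_{t<T}\gamma_tl_t\;\le\;\bar D^2:=\left(1+\frac{C}{\log(1/D)}\right)D^2.$$

The constants depend on the losses and on $w_\star$. They do not depend on the horizon, the order of the samples or the learning-rates.

The inequality can fail for a single step. For $\ell(x,y)=|y-x^2|$ and $w=(x,x^2+s)$ with $0<s<x^2$, we have $\langle\nabla\ell(w),w\rangle=s-x^2<0$. Every descent step from this point increases the distance to $w_\star=0$.

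### 3.2 Convergence Rates

**Theorem 2 (Convergence of ALI-G).** Assume that the losses are tame and that $w_\star$ interpolates. For all sufficiently small $D$, all $\eta\in(0,\infty]$ and all $\delta\ge0$, the following hold.

**(a)** For every order of the samples, $w_t$ converges. The limit has zero loss on each sample that is used infinitely often.

**(b)** If $G$ bounds the gradient norms within distance $2D$ of $w_\star$, then

$$\frac1T\sum_{t<T}l_t\le\frac{\bar D\sqrt{G^2+\delta}}{\sqrt T}+\frac{\bar D^2}{\eta T}.$$

**(c)** If $\delta=0$ and $\|g_t\|^2\le2\beta l_t$ for all $t$, then with $B=\max\{2\beta,1/\eta\}$,

$$\frac1T\sum_{t<T}l_t\le\frac{B\bar D^2}{T}.$$

**(d)** In the setting of (c), suppose that the samples are i.i.d. uniform and that $f(w)\ge\frac\alpha2\|w-w_\star\|^2$ within distance $2D$ of $w_\star$. Then

$$\mathbb E f(w_T)\le2BD^2\exp\left(-\frac{\alpha T}{4B}\right).$$

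Under i.i.d. uniform sampling, (b) and (c) also bound $\frac1T\sum_{t<T}\mathbb Ef(w_t)$. For $\eta=\infty$ they are the convex bounds of Berrada et al. (2020), with $\bar D$ in place of $D$.

The condition in (c) does not require smoothness. It holds for the squared loss on any locally Lipschitz network. When $\eta\le1/(2\beta)$, ALI-G then coincides with constant-step SGD, so the theorem applies to that method as well.

Taking distance functions as losses gives a result on feasibility problems.

**Corollary 1 (Projections).** Let finitely many closed subanalytic sets contain $w_\star$. From any point close enough to $w_\star$, nearest-point projections onto these sets converge, in whatever order they are applied. The limit lies in every set that is used infinitely often.

### 3.3 Maximal Learning-Rate

**Corollary 2 (Loss Threshold).** Assume that the losses are tame and that $\Omega$ is compact. There exists $f_0>0$, independent of $\eta$ and $\delta$, with the following property. If ALI-G reaches a feasible point with $f\le f_0$ and uses every sample infinitely often, then it converges to an interpolating solution.

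The oscillations that motivate a maximal learning-rate can thus only persist above a fixed level of the loss.

Tameness cannot be replaced here by smoothness and the RSI. Consider $\ell(w)=w^2\exp(\frac32\sin\log|w|)$. Its derivative is Lipschitz, and

$$w\ell'(w)=\left(2+\tfrac32\cos\log|w|\right)\ell(w),$$

so the RSI holds. Yet the Polyak step sends $w=e^{-(2k+1)\pi}$ to $-w$ for every integer $k$. It therefore has cycles arbitrarily close to the minimizer.

### 3.4 Interpolation Tolerance

Let the losses $\ell_z(w,\theta)$ also depend on a perturbation $\theta$ of the inputs or labels. Assume that they are tame in $(w,\theta)$ and that $\ell_z(w_\star,0)=0$. The algorithm uses the $w$-block of an element of $\mathcal D_z(w,\theta)$. For $\theta\ne0$, an interpolating solution need not exist.

**Theorem 3 (Approximate Interpolation).** Fix $\delta>0$, $\eta\in(0,\infty]$ and $\Omega=\mathbb R^p$. Run ALI-G in epochs, each of which visits every sample once in any order. There exists $C$ such that, when $D$ and $\varepsilon=\|\theta\|$ are small enough, for every number $N\ge1$ of epochs,

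$$\min_{t\le nN}\max_z\ell_z(w_t,\theta)\le C\left(\frac D{\sqrt N}+\varepsilon\right).$$

### 3.5 Idea of the Proof

The convex proof integrates the vector field $w-w_\star$ along the trajectory. We replace it by a field $\xi$ adapted to the losses.

Resolution of singularities provides coordinates $u$ in which the losses, and the differences between a bounded number of points, are essentially monomials. If each coordinate moves at speed $u\log(1/|u|)$, then every monomial $\varphi$ moves at speed $\varphi\log(1/|\varphi|)$. This leads to a field with

$$\langle\xi(w_t),g_t\rangle=l_t\log(1/l_t)+O(l_t).$$

This field need not be a gradient, so its integral does not telescope. The main step is to show that the defect is $O(D^2+\sum_t\gamma_tl_t)$, with no logarithm. Near $w_\star$, the factor $\log(1/l_t)$ then dominates. Complete proofs are in the appendix.

## 4 Related Work

**Polyak Step-Sizes.** The step-size is due to Polyak (1969). Stochastic versions were developed by Asi and Duchi (2019), Berrada et al. (2020) and Loizou et al. (2021). Non-convex guarantees use smoothness together with conditions such as the RSI, quasar-convexity (Gower et al., 2021) or strong growth (Zhang et al., 2026). For non-smooth deterministic problems, local linear convergence is known under sharpness combined with weak convexity (Davis et al., 2018) or semismoothness (Charisopoulos and Davis, 2024). The last result is the closest to ours. Theorem 1 requires no growth condition and allows the loss to change at every step.

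**Interpolation in Deep Learning.** Liu et al. (2023) analyze constant-step SGD under aiming and quadratic growth, which they verify for wide smooth networks. Such results give explicit neighborhoods, which ours do not. Ours apply at every interpolating point of every tame architecture.

**Tame Optimization.** Davis et al. (2020) and Bolte and Pauwels (2021) prove that limit points of stochastic subgradient methods with vanishing steps are critical. Josz and Lai (2023) study stability under small constant steps. Lai and Song (2025) use Lipschitz stratifications to prove convergence of subgradient sequences with steps of order $1/t$. These works do not give exact convergence with fixed hyper-parameters at the convex rates.

**Projection Methods.** Local convergence of non-convex alternating projections is known under transversality or regularity conditions (Drusvyatskiy et al., 2015; Noll and Rondepierre, 2016). Without such conditions, Drusvyatskiy et al. obtain subsequence convergence for two bounded semi-algebraic sets. Corollary 1 gives convergence of the whole sequence, for any number of sets.

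**Origin of the Tools.** Our sets $E(w)$ play the role of the tangent data of a Lipschitz stratification (Mostowski, 1985; Parusiński, 1994). The use of Helly's theorem follows work on finiteness principles (Fefferman and Shvartsman, 2018). The map $u\log(1/|u|)$ is familiar from Kalton and Peck (1979). The subdivision in Appendix D is in the spirit of Young integration.

## 5 Discussion

Near an interpolating solution, tameness alone gives ALI-G the guarantees that it has on convex problems. The proof does not estimate the radius $r_0$, which may be very small for degenerate networks. It also does not cover momentum or the early phase of training. Estimating the radius for specific architectures is a natural next step.

## Appendix A: Setting and Cited Results

**Notation.** We work in the setting of Section 3.4, of which Theorem 1 is the case without $\theta$. We translate $w_\star$ to $0$ and write $\mathbb B$ for the closed unit ball. For scalars and vectors, set

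$$\Lambda_R(u)=u\log(R/\|u\|),\qquad\Lambda_R(0)=0,\qquad\Lambda=\Lambda_1.$$

Note that $\|\Lambda_R(u)\|\le R$ when $\|u\|\le R$. Unless stated otherwise, constants $C$, $c$ and $O(\cdot)$ depend only on the losses, $p$ and $w_\star$.

All the theorems follow from one estimate.

**Proposition 1.** There exist $C,r_1>0$ such that, for $0<r\le r_1$ and $\varepsilon=\|\theta\|\le r_1$, every admissible sequence $w_0,\dots,w_T$ in $r\mathbb B$ satisfies

$$\sum_{t<T}\gamma_t\big(\Lambda(l_t)-Cl_t-C\Lambda(\varepsilon)\big)\le\log(1/r)\big(\|w_0\|^2-\|w_T\|^2\big)+Cr^2. \tag{2}$$

**The Set of Observations.** Let $\mathcal C$ consist of all $(w,g,l,\theta)$ with $\|w\|,\|\theta\|\le1/e$ such that either $(g,l)=(0,0)$, or, for some $z$, $l=\ell_z(w,\theta)$ and $g$ is the $w$-block of an element of $\mathcal D_z(w,\theta)$. This set is compact and subanalytic.

Let $G_0\ge1$ bound all the $\mathcal D_z$ on this region. Then $l\le G_0(\|w\|+\|\theta\|)$ on $\mathcal C$. Along every $C^1$ curve in $\mathcal C$,

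$$|l'-\langle g,w'\rangle|\le G_0\|\theta'\|. \tag{3}$$

Indeed, Definition 1 gives (3) at almost every time spent in each of the finitely many pieces of $\mathcal C$. Continuity extends it to all times.

**Cited Results.** Besides the theorems of Helly, Kirszbraun and John, we use three results.

**(F1) Uniformization and normal crossings** (Hironaka; see Bierstone and Milman, 1988). Let $X$ be a compact subanalytic set and $\varphi_1,\dots,\varphi_s$ linear functions. There is an analytic map $\pi$ from a compact real analytic manifold onto $X$ with the following property. Around every point there are coordinates $u$ in which each $\varphi_i\circ\pi$ is either identically zero or a monomial $u^\alpha$ times a non-vanishing analytic function.

**(F2) O-minimality and preparation** (van den Dries and Miller, 1996; Parusiński, 1994; Lion and Rolin, 1997). Compact subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$. Definable choice holds in this structure. The members of a definable family of functions of one variable are $C^1$ and monotone between a uniformly bounded number of points. The domain of a definable function $\varphi(y,\tau)$, with $\tau\in\mathbb R$, has a finite definable partition on each part of which

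$$\varphi=A(y)\,|\tau-b(y)|^q\,U(y,\tau),$$

where $q\in\mathbb Q$ and $U$ lies between two positive constants.

**(F3) Lipschitz selection** (Fefferman and Shvartsman, 2018). Assign a non-empty compact convex subset of $\mathbb R^p$ to each point of a metric space. If every set of at most $2^p$ points has an $M$-Lipschitz selection, then the whole space has a $C_pM$-Lipschitz selection, where $C_p\ge1$ depends only on $p$.

We apply (F3) to finite pseudometric spaces. That case follows by adding a small constant to the distances between distinct points and passing to the limit.

## Appendix B: Velocities on Finite Configurations

Let $c_i=(w_i,g_i,l_i,\theta_i)\in\mathcal C$ for $1\le i\le k$, and put $b_i=l_i+\Lambda(\|\theta_i\|)$. We call vectors $v_1,\dots,v_k$ *$M$-neutral* if, for all $i,j$,

$$\|v_i\|\le M\|w_i\|,\qquad\|v_i-v_j\|\le M\|w_i-w_j\|,\qquad|\langle v_i,g_i\rangle|\le Mb_i.$$

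We call them *$M$-expanding* if, for all $i,j$,

$$\|v_i-\Lambda(w_i)\|\le M\|w_i\|,\qquad|\langle v_i,g_i\rangle-\Lambda(l_i)|\le Mb_i,$$

$$\|v_i-v_j-\Lambda(w_i-w_j)\|\le M\|w_i-w_j\|.$$

Both conditions are convex in $(v_i)$ and pass to sub-tuples. The difference of two $M$-expanding families is $2M$-neutral.

**Lemma 1.** For every $k$ there is $M$ such that every tuple in $\mathcal C^k$ has an $M$-expanding family.

*Proof.* Apply (F1) to $\mathcal C^k$ and to the coordinates of all $w_i$, $w_i-w_j$, $l_i$ and $\theta_i$. By compactness, finitely many relatively compact charts cover the manifold. On them, each non-vanishing factor $U$ has $\log|U|$ bounded in $C^1$.

Write the given tuple as $\pi(u)$ in one of these charts. Move $u$ along the straight line with velocity $\dot u_m=\Lambda(u_m)$, which is bounded. For a listed function $\varphi=u^\alpha U$ that is non-zero at $u$,

$$\frac{\dot\varphi}{\varphi}=\sum_{m:\,\alpha_m>0}\alpha_m\log\frac1{|u_m|}+O(1)=\log\frac1{|\varphi|}+O(1).$$

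If $\varphi$ vanishes at $u$, it remains zero along the line. In both cases, $\dot\varphi=\Lambda(\varphi)+O(|\varphi|)$.

Each coordinate $y_m$ of a vector $y$ satisfies $|y_m|\log(\|y\|/|y_m|)\le\|y\|$. Hence $\dot y=\Lambda(y)+O(\|y\|)$ for $y=w_i$, $w_i-w_j$ and $\theta_i$. Take $v_i=\dot w_i$. The bound on $\langle v_i,g_i\rangle$ follows from (3) and $\|\theta_i\|\le\Lambda(\|\theta_i\|)$. ∎

**Lemma 2.** For every $k$ there is $M$ with the following property. For every point $a$, radius $\rho>0$ and unit vector $e$, there is $\tau\in(0,\frac12)$ such that every tuple in $\mathcal C^k$ with

$$\|w_1-a\|\le\rho,\qquad\langle w_1-a,e\rangle=\tau\rho$$

has an $M$-neutral family with $\|v_1\|\le M\rho$ and $\langle v_1,e\rangle=\rho$.

*Proof.* We prove the stronger statement in which $b_i$ is replaced by $l_i+\|\theta_i\|$. The set of $y=(M,a,\rho,e)$ for which no $\tau$ works is then definable. For such $y$ and each $\tau\in(0,\frac12)$, choose a counterexample tuple definably in $(y,\tau)$.

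Consider the coordinates $\varphi(y,\tau)$ of this tuple, of the differences $w_i-w_j$, and of $w_1-a$. Fix $y$. By (F2), a bounded number of points cut $(0,\frac12)$ into intervals on which every $\varphi$ is $C^1$, monotone and given by a single prepared formula. We include the centers $b(y)$ among the cut points.

The middle third of the longest interval has length at least $1/C$. On it, each $|\tau-b(y)|$ varies by a factor of at most two. Thus each $\varphi$ is either identically zero, or $\log|\varphi|$ is monotone with oscillation at most $C$. Integrating the sum of the $|\partial_\tau\log|\varphi||$ yields one $\tau$ at which $|\partial_\tau\varphi|\le C|\varphi|$ for all $\varphi$. Here $C$ does not depend on $y$.

At this $\tau$, set $v_i=\partial_\tau w_i$. By (3), these vectors are $C'$-neutral for a constant $C'$ independent of $y$. They also satisfy $\|v_1\|\le C'\rho$ and $\langle v_1,e\rangle=\rho$. Since the tuple is a counterexample, $M<C'$. The lemma therefore holds with $M=C'$. ∎

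## Appendix C: A Vector Field Adapted to the Trajectory

Fix a sequence as in Proposition 1, with $r_1\le1/(2eG_0)$. Steps with $l_t=0$ do not move and contribute non-positive terms to (2), so we discard them.

Put $c_t=(w_t,g_t,l_t,\theta)$ and $b_t=l_t+\Lambda(\varepsilon)$. Choose $\nu\in(0,r]$ with $\nu\|g_t\|\le b_t$ for all $t<T$. No constant will depend on $\nu$.

Let $\mathcal F$ be the set of $1$-Lipschitz maps $\zeta:\mathbb R^p\to\mathbb R^p$ with $\zeta(0)=0$ and $|\langle\zeta(w_t),g_t\rangle|\le b_t$ for all $t<T$. For $w\in r\mathbb B$, define

$$E(w)=\{\zeta(w):\zeta\in\mathcal F\}+\nu\mathbb B,\qquad h_w(u)=\max_{v\in E(w)}\langle v,u\rangle.$$

The set $E(w)$ is compact, convex and symmetric. By construction,

$$\nu\mathbb B\subset E(w)\subset2r\mathbb B,\qquad E(w)\subset E(w')+\|w-w'\|\mathbb B,\qquad h_{w_t}(g_t)\le2b_t. \tag{4}$$

**Lemma 3.**

**(i)** Let a continuous path in $r\mathbb B$ start at $a$, stay within distance $\rho$ of $a$, and end at $a+u$. Suppose that $\langle u,e\rangle\ge\rho/2$ for a unit vector $e$. Then there are a point $w$ on the path and $v\in E(w)$ with $\|v\|\le\rho$ and $\langle v,e\rangle\ge\rho/C$.

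**(ii)** There is a Borel field $\xi$ on $r\mathbb B$ such that

$$\|\xi(w)-\Lambda(w)\|\le C\|w\|,\qquad|\langle\xi(w_t),g_t\rangle-\Lambda(l_t)|\le Cb_t, \tag{5}$$

$$\xi(w')-\xi(w)-\Lambda(w'-w)\in C\big(E(w)+\|w'-w\|\mathbb B\big). \tag{6}$$

*Proof.* We identify a point $w$ with $(w,0,0,0)\in\mathcal C$. The letter $S$ denotes a set of at most $2^p$ of the observations $c_t$.

*A gluing property.* Let $K$ be compact and convex. Suppose that, for every $S$, the tuple $(w,S)$ has an $M$-neutral family whose first vector lies in $K$. We claim that $K$ meets $C_pM\,E(w)$.

Assign the set $K\cap M\|w\|\mathbb B$ to $w$. Assign to each $c_t$ the set

$$\{v:\|v\|\le M\|w_t\|,\ |\langle v,g_t\rangle|\le Mb_t\}.$$

Measure distances between the $w$-components. By (F3), there is a $C_pM$-Lipschitz selection, and it remains so after adding $0\mapsto0$. Extend it by Kirszbraun's theorem and divide by $C_pM$. The result lies in $\mathcal F$, which proves the claim.

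*(i)* Take $M$ and $\tau$ from Lemma 2 with $k=2^p+1$. The path contains a point $w$ with $\langle w-a,e\rangle=\tau\rho$. Apply the gluing property with $K=\{v:\|v\|\le M\rho,\ \langle v,e\rangle=\rho\}$ and divide by $C_pM$.

*(ii)* Take $M$ from Lemma 1 with $k=(2p+1)2^p+2$. Let $\Gamma(w)$ be the set of $v$ that, for every $S$, occur as the first vector of an $M$-expanding family for $(w,S)$. Applying the gluing property to singletons gives

$$\Gamma(w)-\Gamma(w)\subset2C_pM\,E(w). \tag{7}$$

Now fix $w,w'$. For each $S$, consider the pairs $(v,v')$ that begin an $M$-expanding family for $(w,w',S)$. These pairs form a compact convex subset of $\mathbb R^{2p}$. Any $2p+1$ of these sets intersect, by Lemma 1. Helly's theorem therefore gives $v\in\Gamma(w)$ and $v'\in\Gamma(w')$ with

$$\|v'-v-\Lambda(w'-w)\|\le M\|w'-w\|. \tag{8}$$

In particular, $\Gamma$ has non-empty compact values. Its graph is closed, so it has a Borel selection $\xi$. The bounds (5) follow from the definition of $\Gamma$, with $S=\{c_t\}$ for the second one. Finally, (6) follows from (4), (7) and (8). ∎

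## Appendix D: Line Integrals

All paths below are polygonal and lie in $r\mathbb B$. We write $\int_IY$ for $\int_I\langle Y(w),dw\rangle$, and we set $L(I)=\int_Ih_w(dw)$. Our aim is to show that $\xi$ integrates like a gradient, up to an error $O(L(I)+r^2)$.

For $0\le j<p$, define the width

$$d_j(w)=\min_{\dim V=j}\ \max_{v\in E(w)}\operatorname{dist}(v,V),$$

where $V$ ranges over linear subspaces, and put

$$L_j(I)=L(I)+\int_Id_j(w)\,\|dw\|.$$

By (4), each $d_j$ is $1$-Lipschitz, and $\nu\le d_{p-1}\le\dots\le d_0\le2r$.

John's ellipsoid $\mathcal E(w)$ satisfies $\mathcal E(w)\subset E(w)\subset\sqrt p\,\mathcal E(w)$. Its semi-axes $s_1\ge\dots\ge s_p$ therefore obey $s_{j+1}\le d_j\le\sqrt p\,s_{j+1}$. In particular, $L_{p-1}\le(1+\sqrt p)L$.

For fixed $j$, let $P_w$ be the orthogonal projection onto the span of the $j$ longest axes, chosen in a Borel way. Let $N_w=\mathrm{Id}-P_w$. Then

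$$P_wE(w)\subset\sqrt p\,E(w),\qquad N_wE(w)\subset\sqrt p\,d_j(w)\mathbb B,\qquad d_{j-1}(w)P_w\mathbb B\subset\sqrt p\,E(w). \tag{9}$$

The last inclusion is for $j\ge1$. When $j=0$, we have $P_w=0$.

**Lemma 4.** There are constants $\kappa\in(0,\frac12]$ and $C$ such that the following holds for $0\le j<p$. Let $I_0$ be a path that starts at $x$ and stays within distance $\kappa R$ of $x$. Here $R=d_{j-1}(x)$ if $j\ge1$, and $R=2r/\kappa$ if $j=0$.

**(i)** If $I_0$ ends at distance $\kappa R$ from $x$, then $R^2\le CL_j(I_0)$.

**(ii)** Let $M\ge1$ and $\sigma\in\{0,1\}$. Suppose that a Borel field $Y$ satisfies, for all $w,w'$ on $I_0$,

$$Y(w)\in M\big(E(w)+R\mathbb B\big),$$

$$Y(w')-Y(w)-\sigma\Lambda_R(w'-w)\in M\big(E(w)+\|w'-w\|\mathbb B\big).$$

Then $\left|\int_{I_0}Y\right|\le CM\big(L_j(I_0)+R^2\big)$.

*Proof.* Write $d=d_j$. The constants in Steps 1–3 do not depend on $\kappa$, which we fix at the end of Step 3.

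*Step 1: the normal part of the field.* On $I_0$ we have $d\le2R$, and also $d_{j-1}\ge R/2$ when $j\ge1$. Thus (9) gives

$$R\,P_w\mathbb B\subset2\sqrt p\,E(w). \tag{10}$$

Let $a,w$ be points of $I_0$ with $\|w-a\|\le\rho\le R$. By (4), (9) and (10), both $\|N_wP_a\|$ and $\|N_aP_w\|$ are at most $C(\rho+d(a))/R$. Since $P_a-P_w=N_wP_a-P_wN_a$,

$$\|N_w-N_a\|\le C\,\frac{\rho+d(a)}R. \tag{11}$$

Put $Y^\perp(w)=N_wY(w)$. From (9) and (10),

$$\|Y^\perp(w)\|\le CMR,\qquad|\langle Y(w)-Y^\perp(w),u\rangle|\le CM\,h_w(u). \tag{12}$$

We claim that

$$Y^\perp(w)=Y^\perp(a)+\sigma\log(R/\rho)\,N_a(w-a)+O\big(M(\rho+d(a))\big). \tag{13}$$

To prove it, write

$$Y^\perp(w)-Y^\perp(a)=(N_w-N_a)Y(a)+N_w\big(Y(w)-Y(a)\big).$$

Both $N_w$ and $N_a$ map $E(a)$ into $C(\rho+d(a))\mathbb B$. Together with (11), this bounds the first term by $CM(\rho+d(a))$. The second term equals $\sigma N_w\Lambda_R(w-a)$ up to the same error. By (11) and $\|\Lambda_R(w-a)\|\le R$, we may replace $N_w$ by $N_a$. Finally, $\Lambda_R(w-a)=\log(R/\rho)(w-a)+\Lambda_\rho(w-a)$, and the last term has norm at most $\rho$. This proves (13).

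The affine field in (13) has a symmetric linear part, so it is the gradient of a quadratic. Its integral along any path is given exactly by the trapezoid rule at the endpoints.

*Step 2: subdivision.* Let $\rho_k=2^{-k}\kappa R$. We build a tree of sub-paths, called pieces, with root $I_0$ at level $0$. A piece at level $k$ stays within distance $\rho_k$ of its starting point $a$. It is a leaf if $d(a)\ge2\rho_k$.

Otherwise, we cut it each time its distance from the previous cut point, initially $a$, first reaches $\rho_{k+1}$. The resulting pieces are its children. A child is *full* if its endpoints are at distance $\rho_{k+1}$. Only the last child can fail to be full. The tree is finite because $d\ge\nu$.

Let $\rho_J$ be the radius attached to the level of $J$. Let $Q(I)$ be the sum of $\rho_J^2$ over the full strict descendants $J$ of $I$. For a piece from $a$ to $a+u$, define

$$\operatorname{trap}(I)=\tfrac12\langle Y^\perp(a)+Y^\perp(a+u),u\rangle.$$

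We claim that

$$\left|\int_IY-\operatorname{trap}(I)\right|\le CM\big(L_j(I)+Q(I)\big). \tag{14}$$

On a leaf at level $k$, we have $\rho_k+d(a)\le3\min_Id$. So (14) follows from (12) and (13).

If $I$ is not a leaf and has $m\ge1$ full children, then (13) gives

$$\Big|\operatorname{trap}(I)-\sum_{J\text{ child of }I}\operatorname{trap}(J)\Big|\le CM\rho_k\big(\rho_k+(m+1)\rho_{k+1}\big)\le CM\,m\rho_{k+1}^2.$$

If $m=0$, the only child is the same path and the difference is zero. Summing over the tree below $I$ proves (14).

*Step 3: the bound $Q(I_0)\le CL_j(I_0)$.* Let $J$ be a full piece from $a$ to $a+u$, and put $\rho=\rho_J=\|u\|$. Its parent is not a leaf, so $d\le6\rho$ on $J$. There are two cases.

Suppose first that $\|N_au\|^2\le\rho^2/2$. Apply (14) to the constant field $Y=Ru/\rho$, with $M=1$ and $\sigma=0$. Here $\int_JY=R\rho$, whereas (13) gives

$$\operatorname{trap}(J)=\frac R\rho\|N_au\|^2+O(\rho^2)\le\frac{R\rho}2+C\rho^2.$$

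Therefore

$$\rho^2\le C\,\frac\rho R\big(L_j(J)+Q(J)+\rho^2\big).$$

Pieces at one level do not overlap in time, and $\sum_k\rho_k/R\le2\kappa$. Pieces of this first kind thus contribute at most $C\kappa\,(L_j(I_0)+Q(I_0))$ to $Q(I_0)$.

Suppose next that $\|N_au\|^2>\rho^2/2$. Apply Lemma 3(i) with $e=N_au/\|N_au\|$. The resulting $w$ and $v$ satisfy, by (9) and (11),

$$\rho/C\le\|N_av\|\le\sqrt p\,d(w)+C\kappa\rho.$$

For small $\kappa$, this gives $d(w)\ge2c\rho$ with a constant $c\in(0,\frac12]$. The part of $J$ within distance $c\rho$ of $w$ has length at least $c\rho$, and $d\ge c\rho$ on it. Hence

$$c^2\rho^2\le\int_Jd\cdot\mathbf 1\{c\rho\le d\le6\rho\}\,\|dw\|.$$

A given value of $d$ lies in $[c\rho_k,6\rho_k]$ for a bounded number of levels $k$. Pieces of this second kind thus contribute at most $CL_j(I_0)$.

Combining the two cases and fixing $\kappa$ small enough gives $Q(I_0)\le CL_j(I_0)$.

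*Step 4: conclusion.* Part (ii) follows from (14), Step 3 and $|\operatorname{trap}(I_0)|\le CMR^2$. For (i), if the root is a leaf then $L_j(I_0)\ge\rho_0^2$. Otherwise it has a full child, so $\rho_0^2/4\le Q(I_0)\le CL_j(I_0)$. ∎

**Lemma 5.** Every path $I$ from $a$ to $a'$ satisfies

$$\left|\int_I\xi-\tfrac12\log(1/r)\big(\|a'\|^2-\|a\|^2\big)\right|\le C\big(L(I)+r^2\big).$$

*Proof.* We prove the bound with $L_j$ in place of $L$, by induction on $j$. The case $j=p-1$ gives the lemma.

For $j=0$, take $R=2r/\kappa$ and $Y(w)=\xi(w)-\log(1/R)\,w$. By (5) and (6), Lemma 4(ii) applies with $\sigma=1$. Since $\log(1/R)=\log(1/r)+O(1)$, the bound follows.

Let $j\ge1$. Cut $I$ successively: a piece starting at $x$ ends when its distance from $x$ first reaches $\kappa R$, where $R=d_{j-1}(x)$. There are finitely many pieces. Let $J$ be one of them, from $x$ to $x+u$, and let $\bar J$ be the segment with the same endpoints.

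Every constant field $v\in E(x)$ satisfies the hypotheses of Lemma 4(ii) with $M=1$ and $\sigma=0$. Hence $h_x(u)\le C(L_j(J)+R^2)$. By (4),

$$L_j(\bar J)\le L_{j-1}(\bar J)\le h_x(u)+CR^2\le C\big(L_j(J)+R^2\big).$$

By (4) and (6), the field $Y(w)=\xi(w)-\xi(x)-\log(1/R)(w-x)$ satisfies the same hypotheses with $M=C$ and $\sigma=1$. Moreover, $\xi-Y$ is a gradient. Applying Lemma 4(ii) to both $J$ and $\bar J$ gives

$$\left|\int_J\xi-\int_{\bar J}\xi\right|\le C\big(L_j(J)+R^2\big).$$

By Lemma 4(i), $R^2\le CL_j(J)$ for every piece but the last. For the last piece, $R\le2r$. The path $\bar I$ formed by the segments therefore satisfies

$$L_{j-1}(\bar I)+\left|\int_I\xi-\int_{\bar I}\xi\right|\le C\big(L_j(I)+r^2\big).$$

It has the same endpoints as $I$, so the induction hypothesis completes the proof. ∎

## Appendix E: Detailed Convergence Results

### E.1 Proof of Proposition 1

Let $I_t$ be the segment from $w_t$ to $w_{t+1}$, and put $u=-\gamma_tg_t$. Admissibility gives $\|u\|^2\le\gamma_tl_t$. By (4),

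$$L(I_t)\le h_{w_t}(u)+\|u\|^2\le3\gamma_tb_t.$$

By (5) and (6),

$$-\int_{I_t}\xi=\gamma_t\Lambda(l_t)-\int_0^1\langle\Lambda(\tau u),u\rangle\,d\tau+O(\gamma_tb_t).$$

If $u\ne0$, the last integral equals $\frac12\|u\|^2\log(1/\|u\|)+\frac14\|u\|^2$. In that case, let $m=\gamma_t\|g_t\|^2/l_t\in(0,1]$. Then $\|u\|^2=m\gamma_tl_t$ and $\|u\|\ge ml_t/G_0$. Since $l_t\le1$,

$$\|u\|^2\log\frac1{\|u\|}\le m\gamma_tl_t\left(\log\frac1{l_t}+\log\frac{G_0}m\right)\le\gamma_t\Lambda(l_t)+C\gamma_tl_t.$$

In all cases, therefore,

$$-\int_{I_t}\xi\ge\tfrac12\gamma_t\Lambda(l_t)-C\gamma_tb_t.$$

Sum over $t$ and apply Lemma 5 to the whole trajectory. This gives (2). ∎

### E.2 Proof of Theorem 1

Take $\varepsilon=0$ and $r=2D$, and write $H=\log(1/r)$. In $r\mathbb B$ we have $l_t\le G_0r$, so $\Lambda(l_t)\ge l_t(H-\log G_0)$. As long as the sequence stays in this ball, (2) gives

$$\|w_T\|^2+\left(1-\frac CH\right)\sum_{t<T}\gamma_tl_t\le\left(1+\frac CH\right)D^2. \tag{15}$$

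Choose $r_0$ so that $2r_0\le r_1$ and $C/H\le\frac12$.

Suppose that some step is the first to leave the ball. Shorten it so that it ends on the sphere. The shortened sequence is still admissible, and (15) gives $4D^2\le\frac32D^2$, a contradiction. Thus (15) holds for all $T$. Dividing by $1-C/H$ proves the theorem. ∎

### E.3 Proofs of Theorem 2 and the Corollaries

Add $\operatorname{dist}(\cdot,\Omega)$ to the losses. Decrease $r_0$ so that $\bar D^2\le2D^2$ whenever $D\le r_0$, and take $D\le r_0/2$. All iterates then lie within distance $2D$ of $w_\star$, and $\sum_t\gamma_tl_t\le\bar D^2$.

The case $g_t=0<l_t$ cannot occur, since an arbitrarily large $\gamma_t$ would be admissible and would contradict Theorem 1. The algorithm is therefore well defined, and

$$\gamma_tl_t\ge\min\left\{\eta l_t,\ \frac{l_t^2}{G^2+\delta}\right\}. \tag{16}$$

**(a)** Let $\bar w\in\Omega$ be a cluster point, and let $\bar Z$ be the set of samples with zero loss at $\bar w$. On a small ball around $\bar w$, (16) bounds $\gamma_tl_t$ away from zero whenever $z_t\notin\bar Z$. Hence, after some time, only samples in $\bar Z$ are used at iterates in this ball.

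Choose a later time $s$ with $\|w_s-\bar w\|$ arbitrarily small. Apply Theorem 1 at $\bar w$ to the losses in $\bar Z$ and to $\operatorname{dist}(\cdot,\Omega)$. By induction, all subsequent iterates stay within distance $2\|w_s-\bar w\|$ of $\bar w$, and only samples in $\bar Z$ are used. This proves (a).

**(b)** Split the steps according to which term attains the minimum in (16). The losses in the first group sum to at most $\bar D^2/\eta$. By Cauchy–Schwarz, those in the second sum to at most $\bar D\sqrt{T(G^2+\delta)}$.

**(c)** Here $\gamma_tl_t\ge l_t/B$, so $\sum_tl_t\le B\bar D^2$.

**(d)** Put $A_s=\sum_{t\ge s}\mathbb Ef(w_t)$. Restarting the bound of (c) at time $s$ gives

$$A_s\le2B\,\mathbb E\|w_s-w_\star\|^2\le\frac{4B}\alpha\,\mathbb Ef(w_s)=\frac{4B}\alpha(A_s-A_{s+1}).$$

Thus $A_{s+1}\le e^{-\alpha/(4B)}A_s$. Conclude with $\mathbb Ef(w_T)\le A_T$ and $A_0\le2BD^2$. ∎

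Corollary 1 is part (a) for distance functions, with $\delta=0$, $\eta=\infty$ and $\Omega=\mathbb R^p$.

For Corollary 2, take around each interpolating point an open ball on which Theorem 2 applies. The part of $\Omega$ outside these balls is compact, and $f$ is positive on it. Choose $f_0>0$ below the minimum of $f$ on that set. ∎

### E.4 Proof of Theorem 3

Constants may now depend on $\delta$, $\eta$ and $n$. Put $\psi(l)=l^2\log(1/l)$, which is increasing for small $l$. Near $(w_\star,0)$,

$$\frac{l_t}{G_0^2+\delta}\le\gamma_t\le\frac{l_t}\delta.$$

Let $y_t$ be the summand in (2). For a large constant $K$ and small $\varepsilon$, we have $\Lambda(K\varepsilon)\ge4C\Lambda(\varepsilon)$. If $l_t\ge K\varepsilon$, then $y_t\ge\gamma_t\Lambda(l_t)/4$. Otherwise $y_t\ge-CK\psi(\varepsilon)/\delta$ and $\psi(l_t)\le K^2\psi(\varepsilon)$. In both cases,

$$y_t\ge c\,\psi(l_t)-C'\psi(\varepsilon),\qquad 0<c\le1. \tag{17}$$

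Choose $K'$ with $c\,\psi(K'\varepsilon)\ge4nC'\psi(\varepsilon)$ for small $\varepsilon$. Set

$$r=2D+K'\varepsilon,\qquad\lambda=K'\varepsilon+\frac{3r}{\sqrt{cN}}.$$

We may assume $r>0$. Stop the run after $N$ epochs, or at its first exit from $r\mathbb B$ if that comes sooner. In the latter case, shorten the last step so that it ends on the sphere, and regard its epoch as incomplete.

Suppose that every complete epoch encounters a loss greater than $\lambda$. By (17), each complete epoch contributes at least $c\psi(\lambda)/2$ to the left side of (2). An incomplete epoch contributes at least $-nC'\psi(\varepsilon)\ge-\psi(r)/4$.

If the run exits, the right side of (2) is at most $-\frac34\psi(r)+Cr^2\le-\frac12\psi(r)$, a contradiction. So all $N$ epochs are complete, and (2) gives $Nc\,\psi(\lambda)/2\le2\psi(r)$. Some loss exceeds $\lambda$, so $\lambda\le2G_0r$ and $\log(1/\lambda)\ge\frac12\log(1/r)$. It follows that $\lambda^2\le8r^2/(cN)$, which contradicts the choice of $\lambda$.

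Hence some complete epoch encounters only losses at most $\lambda$. During this epoch the iterates move by at most $nG_0\lambda/\delta$. At its starting point, every loss is therefore at most

$$\left(1+\frac{nG_0^2}\delta\right)\lambda\le C\left(\frac D{\sqrt N}+\varepsilon\right).\qquad∎$$
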